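# Significant Models of Pure Noise, and Why Stable Procedures Do Not Find Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression model is commonly accepted if each of its covariates is significant after a correction for the number $q$ of candidates. The Gaussian $p$-values of Davies give this requirement an exact form. We ask whether it protects against false discoveries when the model was chosen from the same data. Let the sample size be $n=q^{\theta+o(1)}$ with $0<\theta<1$. Under exhaustive search it does not: for every response there are models of pure noise in which all covariates are significant, and we find the sharp size, of order $n/\log q$, at which they appear. However, no greedy procedure finds such a model, and neither does any procedure which is stable under the replacement of one observation. For these procedures and models of size $o(n)$, the probability of accepting a model of pure noise at level $\alpha$ is at most $\alpha+o(1)$, with no adjustment for selection. Algorithms of degree $o(n)$ also fail to find the spurious models. No model for the response is assumed.

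## 1 Introduction

Error bounds for covariate selection are usually proved for one algorithm at a time and under a linear model. What is reported at the end of an analysis, however, is often just a regression in which every covariate is significant. This paper examines when that alone is a guarantee against false discoveries.

The setting is that of Section 3.2 of Davies (2016), without the linear model. There is a response $y\in\mathbb R^n$ and there are $s$ *real* covariates. These $s+1$ vectors are linearly independent and otherwise arbitrary. In addition there are $q$ *noise* covariates $Z_1,\dots,Z_q$, the columns of a matrix $Z$ with independent $N(0,1)$ entries. A model $S$ is a set of covariates. Its sum of squared residuals is $ss(S)$. Its noise covariates, which are the false discoveries, form the set $N(S)$.

The Gaussian $p$-value of a covariate $j\in S$ is
$$p_j(S)=1-\text{pbeta}\Big(1-\frac{ss(S)}{ss(S\setminus j)},\,\frac12,\,\frac{n-|S|}2\Big)^{q+s-|S|+1},\tag{1}$$
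where pbeta is the beta distribution function. By a result of Dümbgen given in Davies (2016), this is exactly the probability that the best of $q+s-|S|+1$ newly drawn Gaussian vectors would be a better addition to $S\setminus j$ than $j$ is. We call $S$ *$\alpha$-valid* if $p_j(S)\le\alpha$ for every $j\in N(S)$. A model all of whose covariates pass the test is therefore $\alpha$-valid.

Davies (2016) adds covariates one at a time for as long as (1) is at most $\alpha$. He argues that the expected number of false discoveries then lies between $\alpha$ and $\alpha/(1-\alpha)$. Davies and Dümbgen (2022) apply (1) to arbitrary subsets, including those found by exhaustive search, and hold that no post-selection inference is needed. Their error bounds are for the stepwise procedure only. The question is how far the wider claim is true.

Throughout, $\alpha\in(0,1)$ is fixed, $n\to\infty$ and
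$$\frac{\log n}{\log q}\to\theta\in(0,1),\qquad s=o(n),\qquad \ell:=\frac n{2\log q}.\tag{2}$$
The number $\ell$ is the natural unit of model size. The usual $t$-statistic satisfies
$$t_j(S)^2=(n-|S|)\,\frac{ss(S\setminus j)-ss(S)}{ss(S)}.$$
Put $\lambda=-\log(1-\alpha)$ and define $c_q$ by $P(|N(0,1)|\ge c_q)=\lambda/q$, so that $c_q^2=(2+o(1))\log q$. Uniformly for $|S|\le n/2$,
$$p_j(S)\le\alpha\iff |t_j(S)|\ge c_q+o\big((\log q)^{-1/2}\big).\tag{3}$$

To cover other levels, we call $S$ *$\gamma$-significant* if $t_j(S)^2\ge2\gamma\log q$ for every $j\in N(S)$. This corresponds to uncorrected $p$-values of at most $q^{-\gamma+o(1)}$. For large $n$ and $|S|\le n/2$, an $\alpha$-valid model is $\gamma$-significant if $\gamma<1$, and a $\gamma$-significant model is $\alpha$-valid if $\gamma>1$.

There are three main results.

1. There are $\alpha$-valid models of pure noise. Apart from those formed from a Poisson number of individually significant covariates, the smallest has size $(x^*+o_P(1))\ell$, with $x^*$ explicit. Models of size $O(\ell)$ attain $p$-values below any fixed power of $1/q$.
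2. Suppose a model $\hat S$ of size $o(n)$ is chosen greedily, or by any procedure whose choice changes by $o_P(\ell)$ covariates when one observation is redrawn. Then, for $s=0$,
$$P(\hat S\text{ is non-empty and $\alpha$-valid})\le\alpha+o(1).$$
Theorem 4.1 gives the version with real covariates.
3. For these procedures the critical uncorrected level is $n/q$. They cannot find $\gamma$-significant noise models of size of order $\ell$ if $\gamma>1-\theta$, and they can if $\gamma<1-\theta$.

That screening produces significant regressions from noise at conventional levels is the paradox of Freedman (1983). Berk et al. (2013) protect single coefficients against arbitrary selection by enlarging the critical value. Dwork et al. (2015) and Zrnic and Jordan (2023) obtain validity from a much stronger form of stability, related to differential privacy, which requires randomized selection. Here the procedure may be deterministic and the critical value is unchanged. In return, all selected noise covariates must pass the test. The best overall fit attainable with noise has been studied by Fan et al. (2018), Venkataramanan and Tatikonda (2017) and Gamarnik and Zadik (2022). The smallest $t$-statistic behaves differently, as it also profits from collinearity.

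Several techniques are borrowed. The existence proof is a second moment argument, as in the last two papers, combined with concentration in the manner of Frieze (1990). The proof for stable procedures is an overlap gap argument (Gamarnik and Sudan, 2017). It uses the ladder construction of Wein (2022) and the idea of Huang and Sellke (2025) that success is positively correlated along a reversible chain.

Section 2 treats exhaustive search: a probability bound in Section 2.1, small models in Section 2.2 and large models in Section 2.3. Greedy, stable and low degree procedures are the subject of Sections 3.1–3.3, and the critical level that of Section 3.4. The bounds on false discoveries are in Section 4. The appendix contains the proofs of (3), (5) and (9).

## 2 Exhaustive search

"With high probability" means with probability tending to one. The notation $\|\cdot\|$ is used for the Euclidean and operator norms. We repeatedly use the following fact (Davidson and Szarek, 2001, Theorem II.13).

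**(G)** The singular values of a standard Gaussian $m\times m'$ matrix with $m\ge m'$ lie between $\sqrt m-\sqrt{m'}-u$ and $\sqrt m+\sqrt{m'}+u$. Each of the two bounds fails with probability at most $e^{-u^2/2}$.

When only models with a given real part $S_0$ are considered, we project $y$ and the noise onto the orthogonal complement of $S_0$. The $t$-statistics of the noise covariates do not change, and $n$ becomes $n-|S_0|=(1-o(1))n$. After rotating and scaling we may then suppose that there are no real covariates and that
$$y=(1,0,\dots,0)^\top,\qquad Z_j=(z_j,h_j),\quad z_j\in\mathbb R,\ h_j\in\mathbb R^{n-1}.$$
We call this the *reduced form*.

### 2.1 Several significant noise covariates

For $\xi\ge0$ define
$$I(\xi)=\min_{v>0}\{\xi v^2+2(v-1-\log v)\}.\tag{4}$$
The minimizer $v\in(0,1]$ solves $\xi v^2+v=1$, and then $I(\xi)=v-1-2\log v$ and $I'(\xi)=v^2$. Thus $I$ is increasing and strictly concave, and $I(\xi)/\xi$ decreases from 1 to 0. For $\gamma>1-\theta$ the equation
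$$I(\gamma x)=(1-\theta)x$$
therefore has a unique positive root $x^*(\gamma)$, which is continuous in $\gamma$. For $\theta=1/4$, $1/2$ and $3/4$ the value of $x^*=x^*(1)$ is approximately $0.4$, $1.5$ and $6.2$.

Let $T$ be any fixed set of vectors which, together with $y$, are linearly independent. Add to it a set $D$ of $d$ independent standard Gaussian covariates, and put $\nu=n-|T|-d\ge1$. For every $\eta\in(0,1)$,
$$P\big(t_j(T\cup D)^2\ge2\gamma\log q\text{ for all }j\in D\big)\le\Big(\frac4\eta\Big)^{d/2}\exp\Big(-\frac\nu2\,I\big((1-\eta)\gamma d/\ell\big)\Big).\tag{5}$$

Restrict $|T|$ and $d$ by any given sequence which is $o(n)$, and let $\pi(d)$ be the supremum of this probability over $T$. Take $\eta=1/\log q$ and use $I((1-\eta)\xi)\ge(1-\eta)I(\xi)$ and $\binom qd\le(eq/d)^d$. This gives, uniformly in $d$,
$$\binom qd\pi(d)\le q^{-d(h(d)+o(1))},\qquad h(d)=\frac{I(\gamma d/\ell)}{d/\ell}-1+\frac{\log d}{\log q}.\tag{6}$$

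In particular let $\gamma>1-\theta$ and $g=(\gamma+\theta-1)/2$. As $I(\xi)/\xi\to1$ for $\xi\to0$, there is a $\kappa_0\in(0,1]$ with the following property. For fixed $\kappa\in(0,\kappa_0]$, $d=\lfloor\kappa\ell\rfloor$ and large $n$,
$$\binom q{d'}\pi(d')\le q^{-gd}=e^{-(g\kappa/2+o(1))n},\qquad d\le d'\le2d.\tag{7}$$

The concavity of $I$ explains what follows. In a large model the noise covariates support each other, and significance costs less per covariate. By (7), however, a small batch of significant covariates is exponentially unlikely to exist, whatever fixed model it is added to.

### 2.2 Small models

**Theorem 2.1.** *Let $0<x<x^*$.*

*(i) For every $\varepsilon\in(0,1)$ there is a $C$ such that, with high probability, no $\alpha$-valid model satisfies $n^\varepsilon+Cs/\log q\le|N(S)|\le x\ell$.*

*(ii) Let $S_0$ be a given set of real covariates. There is a random set $B$ of noise covariates, with $|B|$ asymptotically Poisson with mean $\lambda$, such that the following holds with high probability. The $\alpha$-valid models with real part $S_0$ and $|N(S)|\le x\ell$ are exactly the sets $S_0\cup B'$ with $B'\subset B$.*

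*Proof.* Choose $\gamma\in(1-\varepsilon\theta/2,1)$ with $x<x^*(\gamma)$. For $n^\varepsilon\le d\le n/(\log q)^2$ we have $h(d)\ge\gamma-1+\varepsilon\theta-o(1)$. For $n/(\log q)^2\le d\le x\ell$ we have $h(d)\ge I(\gamma x)/x-1+\theta-o(1)$. Both limits are positive.

By (6) there is therefore an $h_0>0$ such that, throughout this range, the expected number of $\alpha$-valid models with a given real part and $d$ noise covariates is at most $q^{-h_0d}$. Summing over $d$ and over the $2^s$ real parts proves (i) with $C=1/h_0$.

For (ii) there is only one real part, so the same bound excludes $n^{1/5}\le|N(S)|\le x\ell$. Pass to the reduced form and put $B=\{j:|z_j|\ge c_q\}$. Then $|B|$ is binomial with parameters $q$ and $\lambda/q$. With high probability
$$\max_j|z_j|\le2\sqrt{\log q},\qquad\max_{i,j}|Z_i^\top Z_j/n-\delta_{ij}|=O\big(\sqrt{(\log q)/n}\big).$$

On this event the Gram matrix $G$ of any $S$ with $|S|\le n^{1/5}$ satisfies $\|nG^{-1}-\mathrm{Id}\|=O(n^{-3/10}\sqrt{\log q})$. Also $\|z_S\|\le2n^{1/10}\sqrt{\log q}$ and $ss(S)=1-z_S^\top G^{-1}z_S$. Hence, uniformly,
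$$t_j(S)=(G^{-1}z_S)_j\Big(\frac{n-|S|}{ss(S)\,(G^{-1})_{jj}}\Big)^{1/2}=z_j+O(n^{-1/5}\log q).$$
For any $\delta_n\to0$, the expected number of $j$ with $\big||z_j|-c_q\big|\le\delta_n(\log q)^{-1/2}$ is $O(\delta_n)$. By (3) it follows that, with high probability, for all these $S$ and all $j\in S$, we have $p_j(S)\le\alpha$ if and only if $j\in B$. ∎

### 2.3 Large models

By *backward elimination* we mean deleting a covariate with $t_j^2<2\gamma\log q$, refitting, and repeating until the model is $\gamma$-significant. The following deterministic lemma gives conditions under which this stops almost at once.

**Lemma 2.2.** *In the reduced form let $|S|=k$ with $k/\ell\to x>0$. Let $H_S$ have the columns $h_j$, $j\in S$, and put $A=H_S^\top H_S$ and $u=k^{-1/2}(1,\dots,1)^\top$. Suppose that for some $b>0$ and $w\in(0,1]$*
$$\min_{j\in S}z_j\ge\sqrt{(b-o(1))n/k},\qquad\|z_S\|^2\le(b+o(1))n,$$
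$$u^\top Au\le(w+o(1))n,\qquad A\succeq(1-o(1))\,n\,\big(\mathrm{Id}-(1-w)uu^\top\big).$$
*If*
$$\frac b{w(w+b)}>\gamma x,\tag{8}$$
*then backward elimination started from $S$ deletes $o(k)$ covariates.*

*Proof.* For $T\subset S$ the Gram matrix is $A_T+z_Tz_T^\top$, where $A_T$ is the principal submatrix of $A$. Hence $ss(T)=1/(1+Q(T))$ with $Q(T)=z_T^\top A_T^{-1}z_T$. By the Cauchy–Schwarz inequality,
$$Q(S)\ge\frac{(u^\top z_S)^2}{u^\top Au}\ge\frac bw-o(1).$$

If $|T|/k\to f$, then $\|z_T\|^2\le(bf+o(1))n$ and the smallest eigenvalue of $A_T$ is at least $(1-(1-w)f-o(1))n$. Uniformly in such $T$ we obtain
$$\log\frac{ss(T)}{ss(S)}\ge\phi(1)-\phi(f)-o(1),\qquad\phi(f)=\log\Big(1+\frac{bf}{1-(1-w)f}\Big).$$
The derivative $\phi'(1)$ is the left side of (8). So $\phi(1)-\phi(1-\delta)>\delta\gamma x$ for all small $\delta>0$.

One deletion increases $\log ss$ by at most $2\gamma\log q/(n-k)$. Thus $\lceil\delta k\rceil$ deletions would increase it by at most $\delta\gamma x+o(1)$, a contradiction. ∎

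**Theorem 2.3.** *Let $\gamma>1-\theta$.*

*(i) If $0<c<x<x^*(\gamma)$, then with high probability no $\gamma$-significant model satisfies $c\ell\le|N(S)|\le x\ell$.*

*(ii) If $x>x^*(\gamma)$ and $S_0$ is a given set of real covariates, then with high probability there is a $\gamma$-significant model with real part $S_0$ and $|N(S)|=(x+o(1))\ell$.*

*Proof.* Part (i) follows from (6), because $h(d)$ is bounded below by a positive constant on this range and $2^s=e^{o(n)}$.

For (ii) use the reduced form. Choose $\xi>\gamma x$ with $I(\xi)<(1-\theta)x$, let $v$ be the minimizer in (4), and put
$$b=v(1-v),\qquad w=v^2,\qquad J=w-1-\log w.$$
Then $b+J=I(\xi)$ and $b/(w(w+b))=\xi$, so (8) holds. It remains to find a set satisfying the other conditions of Lemma 2.2.

Put $k=\lfloor x\ell\rfloor$, $a=\sqrt{bn/k}$ and $M=\lceil e^{nJ/(2k)}\rceil$. The number of $j$ with $a\le z_j\le a+1$ is binomial with mean $q^{1-b/x+o(1)}$, whereas $kM=q^{\theta+J/x+o(1)}$. As $b+J<(1-\theta)x$, with high probability we can form $k$ disjoint blocks of $M$ such indices.

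Condition on the $z_j$, and consider the $M^k=e^{nJ/2+o(n)}$ sets $S$ with one index from each block. Since $a\to\infty$, all of them satisfy the conditions on $z$ in the lemma.

Put $n'=n-1$ and $g_S=H_Su$, a standard Gaussian vector in $\mathbb R^{n'}$. Let $Y$ be the number of sets with $\|g_S\|^2\le wn'$. By Cramér's theorem $P(\chi^2_{n'}\le wn')=e^{-nJ/2+o(n)}$, so $EY=e^{o(n)}$.

If $|S\cap S'|=\rho k$, then corresponding coordinates of $g_S$ and $g_{S'}$ have correlation $\rho$, and
$$P\big(\|g_S\|^2\le wn',\ \|g_{S'}\|^2\le wn'\big)\le e^{-(2-\rho)n'J/2}.\tag{9}$$
There are at most $\binom k{\rho k}M^{(2-\rho)k}$ such pairs. Therefore $EY^2\le2^ke^{o(n)}=e^{o(n)}$, and $P(Y>0)\ge(EY)^2/EY^2\ge e^{-o(n)}$.

The minimum $\mu=\min_S\|g_S\|$ is a 1-Lipschitz function of the $h_j$, so $P(|\mu-E\mu|\ge t)\le2e^{-t^2/2}$. Together with the bound on $P(Y>0)$ this gives $\mu\le\sqrt{wn}+o_P(\sqrt n)$. On the other hand $M^kP(\chi^2_{n'}\le w'n')\to0$ for each $w'<w$. Thus $\mu^2/n\to w$ in probability. Fix $w_n\to w$ such that $\mu^2\le w_nn'$ with high probability.

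Finally put
$$\tilde H_S=H_S(\mathrm{Id}-uu^\top)+\sqrt n\,\frac{g_S}{\|g_S\|}\,u^\top.$$
This matrix is independent of $\|g_S\|$, and $\|\tilde H_S-H_S\|=\big|\sqrt n-\|g_S\|\big|$. By (G), for each $\varepsilon>0$ its smallest singular value is below $(1-\varepsilon)\sqrt n$ with probability at most $e^{-c(\varepsilon)n}$, where $c(\varepsilon)>0$. The expected number of sets with this property and with $\|g_S\|^2\le w_nn'$ is therefore at most $e^{o(n)-c(\varepsilon)n}$.

So for the set $S$ which attains $\mu$, the smallest singular value of $\tilde H_S$ is at least $(1-o_P(1))\sqrt n$. From $H_S=\tilde H_S(\mathrm{Id}-(1-\mu/\sqrt n)uu^\top)$ we get
$$u^\top Au=\mu^2,\qquad A\succeq(1-o_P(1))\,n\,\big(\mathrm{Id}-(1-\mu^2/n)uu^\top\big).$$
Lemma 2.2 now applies. ∎

If $x>x^*$, then $x>x^*(\gamma)$ for some $\gamma>1$. Hence $\alpha$-valid models with $(x+o(1))\ell$ noise covariates exist with high probability, and the constant $x^*$ in Theorem 2.1 is sharp. In particular, when all covariates are noise, the all subsets procedure of Davies and Dümbgen (2022) returns a non-empty model with probability tending to one, however small $\alpha$ is.

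## 3 Greedy and stable procedures

A procedure may use $y$, the real covariates and an auxiliary random variable $\omega$ independent of $Z$. It may even know which covariates are real.

### 3.1 Greedy procedures

A *greedy procedure* makes $m=o(n)$ picks. Before each pick it chooses a measurable score function. This may depend in any way on $y$, the real covariates, $\omega$, and the indices and values of the noise covariates picked so far. It then picks the remaining noise covariate whose pair $(j,Z_j)$ has the highest score, ties going to the smallest index. The final model is any subset of the picked and the real covariates, chosen by any means.

The class contains $o(n)$ steps of each of the following:

- forward selection, for any loss and any stopping rule;
- forward–backward selection;
- componentwise boosting;
- the lasso homotopy.

In each case one picks the best remaining noise covariate at every step, whether or not the algorithm goes on to use it. Marginal screening also belongs to the class. Any of these may be followed by an exhaustive search of the covariates found.

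**Theorem 3.1.** *Let $\gamma>1-\theta$ and $c>0$. The probability that a greedy procedure returns a $\gamma$-significant model with at least $c\ell$ noise covariates is exponentially small in $n$.*

*Proof.* Take $\kappa=\min(c,\kappa_0)$ and $d=\lfloor\kappa\ell\rfloor$. For a fixed set $D$ of $d$ noise indices, let $W_i(D)$ consist of the first $i$ picks when the procedure is run with the covariates in $D$ withheld. It is a function of $\omega$ and of the columns outside $D$.

Suppose the procedure returns a model $S$ as in the theorem. Let $D$ consist of the $d$ members of $N(S)$ which were picked last, and let the earliest of them be pick number $i+1$. Withholding $D$ does not alter the first $i$ picks. So $T=S\setminus D$ consists of real covariates and members of $W_i(D)$.

For fixed $D$ and $i$, condition on $\omega$ and the columns outside $D$. There are then at most $2^{m+s}$ possibilities for $T$, each with probability at most $\pi(d)$. By (7) the probability in the theorem is at most
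$$m\,2^{m+s}\binom qd\pi(d)\le e^{-(g\kappa/2+o(1))n}.\qquad∎$$

### 3.2 Stable procedures

Let $Z'$ be obtained from $Z$ by redrawing one row, chosen uniformly at random. A measurable map $f=f(Z,\omega)$ with values in $\mathbb R^q$ is *stable* if
$$\|f(Z,\omega)-f(Z',\omega)\|^2=o_P(\ell).$$
A procedure is stable if the indicator vector $1_{N(\hat S)}$ is stable. Thus one observation may change the selection by as many as $n/(\log q)^2$ covariates. With probability $o(1)$ it may change it completely.

**Theorem 3.2.** *Let $\gamma>1-\theta$ and $c>0$. There is a $\delta>0$ such that for every stable $f$ and every $k=o(n)$ the following holds with high probability. There is no $\gamma$-significant model $S$ with*
$$c\ell\le|N(S)|\le k\quad\text{and}\quad\|f(Z,\omega)-1_{N(S)}\|^2\le\delta\ell.\tag{10}$$

*Proof.* We redraw the observations gradually and follow the model found by $f$. If it keeps acquiring new covariates, it does so in small batches, which (7) forbids. If it does not, a fixed pool of covariates contains a significant model for many successive samples, which is also too unlikely.

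Choose $\varepsilon\in(0,1/4]$ with
$$(1+\varepsilon)\big(\sqrt{1-\theta}+3\varepsilon/\sqrt c\big)<\sqrt\gamma,\tag{11}$$
and then $\eta\in(0,1)$ with $\eta\log(e/\eta)\le\varepsilon^2/16$. Put
$$\kappa=\min(\kappa_0,\varepsilon^2/256),\qquad d=\lfloor\kappa\ell\rfloor,\qquad\delta=\kappa/10.$$
We may increase $k$ so that $k\ge\ell$. Put
$$L=\Big\lceil\frac{4k}{gd}\Big\rceil,\qquad K=k+2Ld,\qquad M=\Big\lceil\frac{768\,K\log q}{\varepsilon^2n}\Big\rceil.$$
Then $K=O(k)=o(n)$ and $M=O(k\log q/n)$. The submatrix of $Z$ with rows $R$ and columns $N$ is denoted by $Z_{R,N}$.

*Step 1. A few rows cannot make a large model significant.* Call $Z$ *regular* if $\|Z_j\|\le(1+\varepsilon)\sqrt n$ for all $j$ and
$$\|Z_{R,N}\|\le\sqrt{2|N|\log(eq/|N|)}+\varepsilon\sqrt n\qquad\text{whenever }|R|\le\eta n,\ 1\le|N|\le k.$$
For large $n$ we have $\sqrt{|R|}+\sqrt{|N|}\le\varepsilon\sqrt n/2$. By (G) and a union bound, the second condition fails with probability at most $k(e/\eta)^{\eta n}e^{-\varepsilon^2n/8}$. So $Z$ is regular with high probability.

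For a set $F$ of rows, let $\Pi_F$ be the projection of $\mathbb R^F$ onto the span of the restrictions to $F$ of $y$ and of the real covariates. Call $Z_{F,V}$ *nearly orthogonal* if
$$\|Z_{F,V}^\top Z_{F,V}-n\,\mathrm{Id}\|\le\varepsilon n\quad\text{and}\quad\|\Pi_FZ_{F,V}\|\le\varepsilon\sqrt n.$$
For fixed $F$ and $V$ with $|F|\ge(1-\eta)n$ and $|V|=o(n)$, apply (G) with $u=\varepsilon\sqrt n/8$. This gives
$$P(Z_{F,V}\text{ is not nearly orthogonal})\le3e^{-\varepsilon^2n/128}.\tag{12}$$

We claim the following for large $n$. If $Z$ is regular, $|F|\ge(1-\eta)n$ and $Z_{F,V}$ is nearly orthogonal, then no $\gamma$-significant model has $N(S)\subset V$ and $c\ell\le|N(S)|\le k$.

Suppose $S$ is such a model, and write $N=N(S)$ and $R=F^c$. Its residual vector is $r=\tilde y-Z_N\beta$, where $\tilde y$ is $y$ minus a combination of real covariates. Near orthogonality gives
$$\|r\|^2\ge\|r_F\|^2\ge(1-2\varepsilon)\big(\|\tilde y_F\|^2+n\|\beta\|^2\big),$$
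so that $\|\tilde y_F\|+\sqrt n\|\beta\|\le2\|r\|$. The normal equations $Z_N^\top r=0$ read
$$Z_{R,N}^\top r_R=Z_{F,N}^\top Z_{F,N}\beta-Z_{F,N}^\top\tilde y_F.$$
Hence
$$n\|\beta\|\le\|Z_{R,N}\|\,\|r\|+\varepsilon\sqrt n\big(\sqrt n\|\beta\|+\|\tilde y_F\|\big)\le\big(\|Z_{R,N}\|+2\varepsilon\sqrt n\big)\|r\|.$$

Moreover $ss(S\setminus j)\le\|r+\beta_jZ_j\|^2=\|r\|^2+\beta_j^2\|Z_j\|^2$, so $|t_j(S)|\le(1+\varepsilon)n|\beta_j|/\|r\|$. Summing the squares over $j\in N$ yields
$$\sqrt{2\gamma|N|\log q}\le(1+\varepsilon)\Big(\sqrt{2|N|\log(eq/|N|)}+3\varepsilon\sqrt n\Big).$$
Divide by $\sqrt{2|N|\log q}\ge\sqrt{cn}$. As $\log(eq/|N|)/\log q\to1-\theta$, this contradicts (11) and proves the claim.

*Step 2. A chain of samples.* Call $(Z,\omega)$ *good* if $Z$ is regular and some $\gamma$-significant model satisfies (10). Suppose the theorem is false. Then along a subsequence the probability of being good is at least some $p>0$.

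Let $b$ be a fixed integer, to be chosen below. A *move* redraws a uniformly chosen row $b$ times in succession and leaves $\omega$ unchanged. Call a move *successful* if the states before and after it are good and $f$ changes by at most $\sqrt d/3$ in norm.

Given $\omega$, the chosen row indices and the untouched rows, the states before and after a move are independent and identically distributed. By Jensen's inequality both are good with probability at least $p^2$. By stability and the triangle inequality, $f$ changes by $o_P(\sqrt d)$. A move is therefore successful with probability at least $p^2/2$ for large $n$.

A *period* is a run of moves whose length is the smallest even integer not below $2n/(\eta b)$. Run the chain for $M$ periods. This gives matrices $Z(0),\dots,Z(\tau)$, where $\tau$ is even and $\tau\le Ck\log q/b$ for large $n$, with $C$ independent of $b$.

The chain is stationary and reversible, and success is symmetric in the two states. The transition operator $\mathcal K$ restricted to successful moves is therefore self-adjoint on $L^2$. The spectral theorem and Jensen's inequality give
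$$P(\text{all moves are successful})=\langle1,\mathcal K^\tau1\rangle\ge\langle1,\mathcal K1\rangle^\tau\ge(p^2/2)^\tau\ge q^{-k/2},\tag{13}$$
where $b$ has been chosen large enough for the last inequality.

*Step 3. Long ladders are unlikely.* A *ladder* consists of a set $U_0$ of at most $k$ noise indices and of $L$ rungs $(t_i,T_i,D_i)$. With $U_i=U_0\cup D_1\cup\dots\cup D_i$ we require that

- $D_i$ is a set of noise indices disjoint from $U_{i-1}$, with $d\le|D_i|\le2d$;
- $T_i$ consists of real covariates and members of $U_{i-1}$;
- for the matrix $Z(t_i)$, each member of $D_i$ has squared $t$-statistic at least $2\gamma\log q$ in the model $T_i\cup D_i$.

Condition on the row indices chosen in all the moves. The trajectories $(Z_j(t))_{t\le\tau}$ are then independent for different $j$, and each $Z_j(t)$ is standard Gaussian.

Fix all the sets and times. The first $i-1$ rungs depend only on the trajectories indexed by $U_{i-1}$. Given these trajectories, the last requirement for rung $i$ has probability at most $\pi(|D_i|)$. As $|U_i|\le K$, (7) shows that the probability that a ladder exists is at most
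$$(q+1)^k\Big((\tau+1)\,2^{K+s}(d+1)\,q^{-gd}\Big)^L\le(q+1)^kq^{-3gdL/4}\le q^{-k}.\tag{14}$$
Here we used that $(\tau+1)2^{K+s}(d+1)=e^{o(n)}$, whereas $d\log q$ is of order $n$.

*Step 4. Confinement is unlikely.* Fix a set $V$ of at most $K$ noise indices. For a given period let $F$ be the set of rows redrawn during it. Call the period *exceptional for $V$* if one of the following occurs:

- $|F|<(1-\eta)n$;
- at the end of the period $Z_{F,V\cup D}$ is not nearly orthogonal for some $D$ with $|D|\le d$.

The first event has probability at most $2^n(1-\eta)^{2n/\eta}\le e^{-n}$. By (12) and the choice of $\kappa$, a period is exceptional with probability at most
$$e^{-n}+3(q+1)^de^{-\varepsilon^2n/128}\le e^{-\varepsilon^2n/256}.$$
This event depends only on the draws made within the period, so different periods are independent. The probability that all $M$ periods are exceptional for some $V$ is thus at most
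$$(q+1)^Ke^{-\varepsilon^2nM/256}\le(q+1)^Kq^{-3K}\le q^{-k}.\tag{15}$$

*Step 5. The contradiction.* Suppose all moves are successful. For each $t$ choose a $\gamma$-significant model $S(t)$ satisfying (10) for $Z(t)$, and let $N(t)$ be its noise part. As $\delta\ell\le d/9$, the triangle inequality shows that $N(t)$ and $N(t-1)$ differ in at most $d$ elements.

Put $U_0=N(0)$ and $t_0=0$. Let $t_i$ be the first $t>t_{i-1}$ with $|N(t)\setminus U_{i-1}|\ge d$, and put
$$D_i=N(t_i)\setminus U_{i-1},\qquad T_i=S(t_i)\setminus D_i.$$
Then $|D_i|\le2d$. If this can be done $L$ times, we have a ladder.

If it cannot, the last set $V=U_i$ satisfies $|V|\le K$ and $|N(t)\setminus V|<d$ for all $t$. Every $Z(t)$ is regular, so by Step 1 every period is exceptional for $V$.

It follows from (13), (14) and (15) that $q^{-k/2}\le2q^{-k}$, which is false for large $n$. ∎

All the bounds are uniform in $y$ and the real covariates. If these are random and independent of $Z$, they can be included in $\omega$. For independent and identically distributed observations, the usual notion of stability replaces a whole observation. It implies the one used here, because the samples containing $Z$ and $Z'$ are each one such replacement away from a common third sample.

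### 3.3 Procedures of low degree

Say that $f$ has *degree at most $\Delta$* if, for each $\omega$, each of its coordinates is a sum of square integrable functions which depend on at most $\Delta$ rows of $Z$. This includes polynomials of degree $\Delta$ in the entries of $Z$. If $f=\sum_Rf_R$ is the Hoeffding decomposition over the rows, then
$$E\|f(Z,\omega)-f(Z',\omega)\|^2=\frac2n\sum_R|R|\,E\|f_R\|^2\le\frac{2\Delta}n\,E\|f\|^2.$$

The models of Theorem 2.3 have $\|1_{N(S)}\|^2=O(\ell)$. Under the corresponding normalization $E\|f\|^2=O(\ell)$, every $f$ of degree $o(n)$ is stable. It remains stable if a fixed Lipschitz rounding function is applied to each coordinate. By Theorem 3.2 it comes within distance $\sqrt{\delta\ell}$ of such a model only with probability $o(1)$.

The order $n$ cannot be improved, since every square integrable function has degree at most $n$. It also agrees with the cost $e^{O(n)}$ of searching all models of size $O(\ell)$.

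### 3.4 The critical level

The condition $\gamma>1-\theta$ is sharp. Below it a version of the method of Freedman (1983) succeeds.

**Theorem 3.3.** *Let $s=0$, $0<\gamma<1-\theta$ and $0<x<1/\gamma-1/(1-\theta)$. Put $z_j=Z_j^\top y/\|y\|$ and $S=\{j:|z_j|\ge a\}$, where $a$ is chosen so that $E|S|=x\ell$. Backward elimination started from $S$ ends with a $\gamma$-significant model of size $(x+o_P(1))\ell$. For $c<x$ the conclusions of Theorems 3.1 and 3.2 both fail.*

*Proof.* We have $|S|=(x+o_P(1))\ell$ and $a^2=(2+o(1))(1-\theta)\log q$. Also $E\sum_{j\in S}(z_j^2-a^2)=O(\ell)$. Change the signs of the covariates so that $z_j>0$ on $S$. In the reduced form the $h_j$ are independent of the $z_j$, so $\|A/n-\mathrm{Id}\|=o_P(1)$ by (G). Lemma 2.2 applies with $w=1$ and $b=(1-\theta)x$, for which (8) is the assumed bound on $x$.

With high probability $S$ lies among the $\lceil2x\ell\rceil$ covariates with the largest $|z_j|$, so a greedy procedure finds the model.

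It remains to show that $f=1_S$ is stable. With high probability the redrawn row $i$ has $y_i^2\le n^{-1/2}\|y\|^2$ and no $z_j$ changes by more than $n^{-1/5}$. The expected number of $j$ with $\big||z_j|-a\big|\le n^{-1/5}$ is $o(\ell)$, which proves stability. ∎

## 4 False discoveries

**Theorem 4.1.** *Assume (2). Let $\hat S$ be chosen by a greedy procedure, or by a stable procedure which selects at most $k=o(n)$ noise covariates.*

*(i) For every given set $S_0$ of real covariates and every $j\ge1$,*
$$\limsup_{n\to\infty}P\big(\hat S\text{ is $\alpha$-valid, has real part }S_0\text{ and }|N(\hat S)|\ge j\big)\le P(\text{Poisson}(\lambda)\ge j).$$
*For $j=1$ the right side equals $\alpha$.*

*(ii) For every $\varepsilon\in(0,1)$ there is a $C=C(\theta,\varepsilon)$ such that*
$$P\big(\hat S\text{ is $\alpha$-valid and }|N(\hat S)|\ge n^\varepsilon+Cs/\log q\big)\to0.$$

*Exhaustive search can make both probabilities tend to one.*

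*Proof.* Fix $c\in(0,x^*)$ and $\gamma\in(1-\theta,1)$. An $\alpha$-valid model of size $o(n)$ is $\gamma$-significant for large $n$. By Theorem 3.1 or 3.2, the probability that $\hat S$ is $\alpha$-valid with $|N(\hat S)|\ge c\ell$ tends to zero. Theorem 2.1 with $x=c$ deals with the remaining models. The last statement follows from Theorem 2.3(ii) with $\gamma>1$. ∎

Suppose for example that the design is independent Gaussian, that the response depends in any way on $s=o(n)$ of the covariates, and that the procedure includes these with high probability. If the model is reported only when all its Gaussian $p$-values are at most $\alpha$, then by (i) the family-wise error rate is at most $\alpha+o(1)$. Part (ii) needs no assumption about which real covariates are found.

The bound in (i) is attained. For $s=0$ the proof of Theorem 2.1 shows that the stepwise procedure of Davies (2016) returns exactly the set $B$ with high probability. The mean $\lambda$ of the limiting distribution lies between his bounds $\alpha$ and $\alpha/(1-\alpha)$. Asymptotically, no greedy or stable procedure extracts a larger valid model from noise than the stepwise one does.

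The results have limits. They are asymptotic, and they concern independent Gaussian noise covariates and models of size $o(n)$. They say nothing about a single significant coefficient in a model which also contains insignificant noise covariates. Section 3 excludes three broad classes of algorithms, but it is not a lower bound for all polynomial time algorithms.

## 5 Appendix

**Proof of (3).** Put $\nu=n-|S|$ and let $T_\nu$ have Student's distribution with $\nu$ degrees of freedom. We have $1-ss(S)/ss(S\setminus j)=t_j^2/(\nu+t_j^2)$, and $T_\nu^2/(\nu+T_\nu^2)$ is beta distributed with parameters $1/2$ and $\nu/2$. So $p_j(S)\le\alpha$ if and only if $|t_j|\ge c$, where
$$P(|T_\nu|\ge c)=1-(1-\alpha)^{1/(q+s-|S|+1)}=(1+o(1))\lambda/q.$$

The denominator of $T_\nu$ lies within $n^{-1/3}$ of 1, except with a probability smaller than every power of $1/q$. The ratio of the Student tail to the normal tail therefore tends to one, uniformly for arguments of order $\sqrt{\log q}$. Hence $P(|N(0,1)|\ge c)=(1+o(1))\lambda/q$. The logarithmic derivative of the normal tail at $c$ is $-(1+o(1))c$, so $c=c_q+o(1/c_q)$. ∎

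**Proof of (5).** Project onto the orthogonal complement of $T$, which has dimension $\nu+d\le n$. By rotation and scale invariance, the joint distribution of the $t_j$ is the same for every non-zero response. We may therefore take the response to be standard Gaussian and independent of the $d$ covariates.

The $t_j$ depend on the directions of the covariates but not on their lengths. The event that all $\|Z_j\|^2\le n$ is thus independent of the $t_j$. It has probability at least $2^{-d}$, because the median of a chi-squared variable is below its mean.

Let $\beta$ be the vector of least squares coefficients and $U$ the sum of squared residuals. On the event just described, $t_j^2\le\nu\beta_j^2\|Z_j\|^2/U\le\nu n\beta_j^2/U$. So the probability in (5) is at most
$$2^dP\big(\nu\|\beta\|^2\ge(\gamma d/\ell)\,U\big).$$

Given the covariates, with Gram matrix $G$, the variables $\beta\sim N(0,G^{-1})$ and $U\sim\chi^2_\nu$ are independent. For any non-zero vector $a$ independent of the Wishart matrix $G$, the ratio $\|a\|^2/a^\top G^{-1}a$ is $\chi^2_{\nu+1}$ distributed and independent of $a$ (Muirhead, 1982, Theorem 3.2.12). Hence $\|\beta\|^2$ is distributed as $W/V$, where $W\sim\chi^2_d$, $V\sim\chi^2_{\nu+1}$ and $U$ are independent.

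Put $\xi=(1-\eta)\gamma d/\ell$. As $Ee^{(1-\eta)W/2}=\eta^{-d/2}$, Markov's inequality bounds the probability in (5) by
$$(4/\eta)^{d/2}\,Ee^{-\xi UV/(2\nu)}=(4/\eta)^{d/2}\,E(1+\xi V/\nu)^{-\nu/2}.$$
Let $v$ be the minimizer in (4), so that $\xi=(1-v)/v^2$. The weighted inequality of arithmetic and geometric means gives
$$1+\xi V/\nu=v\cdot\frac1v+(1-v)\cdot\frac V{\nu v^2}\ge v^{v-2}(V/\nu)^{1-v}.$$
The digamma function satisfies $\psi(u+1/2)>\log u$ for $u>0$. Therefore
$$E(V/\nu)^{-(1-v)\nu/2}=\Big(\frac\nu2\Big)^{(1-v)\nu/2}\frac{\Gamma((v\nu+1)/2)}{\Gamma((\nu+1)/2)}\le\exp\Big(-\frac\nu2\int_v^1\log u\,du\Big)=e^{\nu(1-v+v\log v)/2}.$$
Combining the last two displays,
$$E(1+\xi V/\nu)^{-\nu/2}\le e^{-\nu(v-1-2\log v)/2}=e^{-\nu I(\xi)/2}.\qquad∎$$

**Proof of (9).** For $t\ge0$ Markov's inequality bounds the probability by
$$e^{twn'}\,Ee^{-t(\|g_S\|^2+\|g_{S'}\|^2)/2}=e^{twn'}\big(1+2t+(1-\rho^2)t^2\big)^{-n'/2}.$$
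We claim that
$$\log\big(1+2t+(1-\rho^2)t^2\big)\ge\frac2{1+\rho^2}\log\big(1+(1+\rho^2)t\big).$$
Both sides vanish at $t=0$. The inequality between their derivatives is
$$\big(1+(1-\rho^2)t\big)\big(1+(1+\rho^2)t\big)\ge1+2t+(1-\rho^2)t^2,$$
which holds because $1-\rho^4\ge1-\rho^2$.

Taking $t=(1/w-1)/(1+\rho^2)$ now gives the bound $e^{-n'J/(1+\rho^2)}$. Finally $1/(1+\rho^2)\ge1-\rho/2$, since this is equivalent to $\rho(1-\rho)^2\ge0$. ∎
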